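# Regular State Constraints of Arbitrary Order: Second-Order Conditions, Sensitivity, and a Semi-smooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies control-affine optimal control problems with a cost that is quadratic in the input and with pure state constraints of any order. Active constraints are assumed linearly independent, and none is active at either end of the horizon. Degenerate contacts must involve one constraint at a time, which is automatic with one input or one constraint. Infinitely many junctions are allowed, and strict complementarity is not required.

We compute the curvature of the constraints exactly and obtain no-gap second-order conditions. Under a strong second-order condition, the solution map is Lipschitz and directionally differentiable. For analytic data it is also semi-smooth, with a Newton derivative given by one Riccati equation. When the input gain of the constraints is constant and has full row rank, this yields a locally superlinear method that alternates Riccati solves with projections for chains of integrators. An example shows that semi-smoothness can fail for $C^\infty$ data.

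## 1. Introduction

Limits on position, velocity or slip angle enter an optimal control problem (OCP) as pure state constraints. The order of such a constraint is the number of times it must be differentiated before the input appears. Its multiplier is a measure. From order three on, an optimal trajectory may bounce infinitely often before settling on the boundary, even for a chain of integrators (Robbins, 1980).

Semi-smooth Newton methods are attractive because they need no prior knowledge of where the constraints are active. Building on Gerdts (2008), Jones, Liao-McPherson and Nicotra (2026) observed that the Newton step for a constrained OCP is a Riccati equation whose weights come from the multipliers. Their analysis requires bounded multipliers and a constraint qualification that excludes active pure state constraints, although these are the constraints of their numerical example. The usual remedy is to regularize the constraint (e.g., Hintermüller et al., 2008), which changes the problem. For the original problem, one first has to know whether a Newton derivative exists.

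Existing results fall into two groups. The first places no restriction on the contact set but treats low orders. For order one, Lipschitz stability and directional differentiability are known (Malanowski, 1995; Dontchev and Hager, 1998), the latter through polyhedricity (Mignot, 1976; Haraux, 1977). Christof and Wachsmuth (2023) proved semi-smoothness for obstacle problems with an order structure. Hermant (2009) proved Lipschitz stability for order two, where polyhedricity fails. The second group allows any order but assumes finitely many junctions and nondegenerate essential touch points (Bonnans and Hermant, 2007, 2009a,b). This excludes chattering, and also the instants at which a touch point splits or opens into an arc. Convexity cannot replace these assumptions, since a projection onto a planar convex set need not be directionally differentiable (Shapiro, 1994).

This paper treats arbitrary orders, infinitely many junctions and degenerate contacts together. Under the assumptions stated below, it gives:

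- an exact curvature formula and no-gap second-order conditions (Theorem 1);
- the directional derivative of the solution map (Theorem 2);
- semi-smoothness for analytic data, with explicit Riccati weights (Theorem 3);
- a superlinear method in function space for constant input gain of full row rank (Theorem 4).

To our knowledge, these results are new for orders two and higher without the structural assumptions above. The main observation is that every relevant variation vanishes to full order wherever the support of the multiplier accumulates. Accumulation points therefore contribute nothing, and the work lies at isolated points.

Several tools are borrowed. Curvature terms go back to Kawasaki (1988). Their relation to sensitivity and quadratic growth follows Rockafellar (1990), Do (1992), and Christof and Wachsmuth (2018). Alternating a projection with a Newton step follows Ulbrich (2002) and Gfrerer and Outrata (2021). The use of Riccati weights regularized by a parameter $\delta$ is taken from Jones et al. (2026).

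*Notation:* $H^r$ is the Sobolev space of functions with $r$ square-integrable derivatives, and $\|\cdot\|_2$ is the $L^2$ norm. A function in $H^r$ is *flat* at $\tau$ if its derivatives of orders $0,\dots,r-1$ vanish there. Lie derivatives are $L_ac=\nabla c^\top a$ and $L_Bc=\nabla c^\top B$. We set $0/0=0$ and $s/0=\infty$ for $s>0$. A finite-dimensional map $\kappa$ that is Lipschitz and directionally differentiable near $x$ is *semi-smooth* at $x$ if $\kappa'(x+h;h)-\kappa'(x;h)=o(|h|)$ (Qi and Sun, 1993, Theorem 2.3).

## 2. Problem Setting

We consider

$$
\begin{aligned}
\min_{u\in L^2}\quad & f=J(x(T))+\int_0^T\big(\ell(x)+\tfrac12|u|^2+p^\top u\big)\,dt\\
\text{s.t.}\quad & \dot x=a(x)+B(x)u,\qquad x(0)=x_0,\\
& y_i(t):=-c_i(x(t))\ge0,\qquad i=1,\dots,n_c,
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The parameter is $\theta=(x_0,p)\in\Theta=\mathbb R^n\times H^1$, with nominal value $\bar\theta=(\bar x_0,0)$. A clock state accounts for time-varying data. A feedback transformation accounts for cross terms and for a positive definite input weight.

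Let $\mathcal H=\ell+\frac12|u|^2+p^\top u+\lambda^\top(a+Bu)$. A feasible $u$ is a *KKT point* if there are measures $\mu_i\ge0$ and a costate $\lambda$ of bounded variation such that

$$
\begin{gathered}
-d\lambda=\nabla_x\mathcal H\,dt+\sum_i\nabla c_i\,d\mu_i,\qquad \lambda(T)=\nabla J(x(T)),\\
u+p+B^\top\lambda=0,\qquad \int y_i\,d\mu_i=0 .
\end{gathered}\tag{2}
$$

Constraint $i$ has *order* $r_i\ge1$ if $L_BL_a^jc_i\equiv0$ for $j\le r_i-2$, while its *input gain* $b_i=-L_BL_a^{r_i-1}c_i$ is not identically zero. Then

$$
y_i^{(r_i)}=-L_a^{r_i}c_i(x)+b_i(x)u. \tag{3}
$$

The contact set is $Z_i=\{t:y_i(t)=0\}$. An *isolated atom* is an isolated point of $\operatorname{supp}\mu_i$. For $r_i\ge2$, a contact $\tau\in Z_i$ is *degenerate* if $\ddot y_i(\tau)=0$ and $\tau$ is not an accumulation point of $\operatorname{supp}\mu_i$. Lemma 1 shows that the pointwise derivatives used here and below exist.

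**Assumption 1.** The input $\bar u$ is a KKT point for $\bar\theta$, and:

1. $a,B,\ell,J,c_i$ are $C^\infty$, and each constraint has an order;
2. at each time, the gains $b_i(\bar x(t))$ of the active constraints are linearly independent;
3. no constraint is active at $t=0$ or $t=T$;
4. at a degenerate contact of one constraint, no other constraint is active.

Items 1–3 are customary, and a local minimizer that satisfies them is a KKT point. Item 4 holds automatically if $n_c=1$, if $m=1$, or if all orders equal one. It places no restriction on accumulation points of $\operatorname{supp}\bar\mu_i$.

## 3. Solver Design

### 3.1 Newton steps from a Riccati equation

Fix a KKT point for a parameter $\theta$. Given $h=(\xi_0,\rho)\in\Theta$ and $v\in L^2$, define the linearized state and slacks by

$$
\dot\xi=A\xi+Bv,\qquad \xi(0)=\xi_0,\qquad w_i=-\nabla c_i^\top\xi,
$$

where $A=\partial_x(a+Bu)$. With $N=\mathcal H_{xu}$, the Hessian of the Lagrangian is

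$$
\Omega(v,\xi_0)=\xi(T)^\top\nabla^2J\,\xi(T)+\int_0^T\!\big(|v|^2+2\xi^\top Nv+\xi^\top\mathcal H_{xx}\xi\big)dt+\sum_i\int\xi^\top\nabla^2c_i\,\xi\,d\mu_i .
$$

For $\delta\ge0$, we replace the constraints by the quadratic form

$$
q^\delta(w)=\sum_i\int\Big(\frac{w_i^2}{\delta}+\frac{\dot w_i^2}{\ddot y_i+\delta}\Big)d\mu_i, \tag{4}
$$

where the second term is omitted if $r_i=1$. If $q^0(w)<\infty$, then $w_i=0$ on $\operatorname{supp}\mu_i$, and $q^0(w)$ is a sum over isolated atoms. The proposed Newton derivative is

$$
G_\delta(\theta)h=\arg\min_v\ \tfrac12\Omega(v,\xi_0)+\tfrac12q^\delta(w)+\langle\rho,v\rangle. \tag{5}
$$

For $\delta>0$ this is an unconstrained linear-quadratic problem. Set

$$
d\Sigma=\sum_i\Big(\nabla^2c_i+\frac{\nabla c_i\nabla c_i^\top}{\delta}+\frac{\nabla(L_ac_i)\,\nabla(L_ac_i)^\top}{\ddot y_i+\delta}\Big)d\mu_i,
$$

again without the last term if $r_i=1$. When (5) is strongly convex, its solution is $v=-(PB+N)^\top\xi-B^\top g-\rho$, where

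$$
\begin{aligned}
-dP&=\big(\mathcal H_{xx}+A^\top P+PA-(PB+N)(PB+N)^\top\big)dt+d\Sigma, & P(T)&=\nabla^2J,\\
-\dot g&=A^\top g-(PB+N)(B^\top g+\rho), & g(T)&=0 .
\end{aligned}\tag{6}
$$

The substitution $P=\tilde P+\Sigma((t,T])$ turns (6) into an ordinary Riccati equation with bounded coefficients.

### 3.2 Implementation

For the algorithm only, suppose that the matrix $b$ with rows $b_i$ is constant and has full row rank. This holds, for instance, for a linear time-invariant plant with one affine constraint of any order. Introduce the new input

$$
z=\mathcal T(u)=u+K(x),\qquad K=-b^\top(bb^\top)^{-1}\big(L_a^{r_i}c_i\big)_i .
$$

By (3), $y_i^{(r_i)}=b_iz$, with initial values fixed by $\bar x_0$. The feasible $z$ thus form a closed convex set described by chains of integrators. Let $\mathcal P$ be the $L^2$ projection onto this set. Write the gradient of the nominal cost with respect to $z$ as $z+\Gamma(z)$. The KKT conditions become the rootfinding problem

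$$
z-\mathcal P(-\Gamma(z))=0,
$$

in which $\mathcal P$ takes the place of the pointwise complementarity function.

**Algorithm 1.** Given $u$, repeat:

1. Compute $z=\mathcal T(u)$, the projection $\hat z=\mathcal P(-\Gamma(z))$ with its multiplier $\mu$, and $\hat u=\mathcal T^{-1}(\hat z)$.
2. Integrate the costate equation in (2) for $(\hat u,\mu)$, and set $p=-\hat u-B^\top\lambda$. Then $\hat u$ is a KKT point for $\theta=(\bar x_0,p)$.
3. If $\|p\|_2\le\epsilon_t$, return $\hat u$.
4. Solve (6) with $\delta=\|p\|_2^2$, and set $u\leftarrow\hat u-G_\delta(\theta)(0,p)$.

We assume that the projection and the differential equations are solved exactly. The projection does not involve the rest of the plant or the cost, but in general it has no closed form.

### 3.3 Stopping condition

Theorem 4 shows that $\|p\|_2$ bounds the error locally. The $L^2$ norm of a pointwise complementarity residual does not do so for state constraints.

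To see this, take $\dot x=u$, $x_0=T=1$, $J=\ell=0$ and $x\ge0$, so that $\bar u=0$. Let $\mu$ have density $1/\eta$ on $[\frac12,\frac12+\eta]$, and let $u(t)=\mu((t,1])$. Only complementarity is violated, and $\|\min(\mu,x)\|_2\le2\sqrt\eta$. Nevertheless $u=1$ on $[0,\frac12]$.

## 4. Analysis

The results below are proved in the Appendix. At the nominal point, define the *curvature*

$$
Q(w)=q^0(w)+\sum_{i:\,r_i\ge3}\ \sum_\tau\frac{3\,\bar\mu_i\{\tau\}\,\min(\ddot w_i(\tau),0)^2}{\bar y_i^{(4)}(\tau)} \tag{7}
$$

if $w_i\ge0$ on $\bar Z_i$ for all $i$, and $Q(w)=\infty$ otherwise. The inner sum runs over the degenerate isolated atoms. No derivative beyond the fourth appears, whatever the order of the constraint.

**Theorem 1.** *Let Assumption 1 hold, and take $\xi_0=0$.*

*(i) If $\bar u$ is a local minimizer in $L^2$, then $\Omega(v,0)+Q(w)\ge0$ for all $v$.*

*(ii) There is $\alpha>0$ with $f(u)\ge f(\bar u)+\alpha\|u-\bar u\|_2^2$ for all feasible $u$ near $\bar u$ in $L^2$ if and only if $\Omega(v,0)+Q(w)>0$ for all $v\ne0$.*

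**Assumption 2.** At the nominal point, $\Omega(v,0)+q^0(w)>0$ for all $v\neq0$, where $\xi_0=0$.

This holds whenever the dynamics are linear and $J,\ell,c_i$ are convex.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For each $\theta$ near $\bar\theta$ in $\Theta$, problem (1) has exactly one KKT point $S(\theta)$ in a fixed $L^2$ neighborhood of $\bar u$, and this point is a local minimizer. Moreover:*

*(i) $\|S(\theta)-S(\theta')\|_2\le C(|x_0-x_0'|+\|p-p'\|_2)$.*

*(ii) $S$ is directionally differentiable at $\bar\theta$, with*

$$
S'(\bar\theta;h)=\arg\min_v\ \tfrac12\Omega(v,\xi_0)+\tfrac12Q(w)+\langle\rho,v\rangle. \tag{8}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that the data are real analytic, or that $\bar u$ has no degenerate contact.*

*(i) Problem (5), formed at $S(\theta)$, is uniformly strongly convex for $(\theta,\delta)$ near $(\bar\theta,0)$. As $\theta\to\bar\theta$ with $0\le\delta=o(\|\theta-\bar\theta\|_\Theta)$,*

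$$
\|S(\theta)-S(\bar\theta)-G_\delta(\theta)(\theta-\bar\theta)\|_2=o(\|\theta-\bar\theta\|_\Theta). \tag{9}
$$

*(ii) If also $m=1$ or $n_c=1$, the feedback law $\kappa(x_0)=S(x_0,0)(0)$ is semi-smooth at $\bar x_0$.*

**Theorem 4.** *Under the hypotheses of Theorem 3(i), let $b$ be constant with full row rank. If Algorithm 1 starts sufficiently close to $\bar u$ in $L^2$, then:*

*(i) it is well defined, and $\|\hat u-\bar u\|_2\le C\|p\|_2$ at every iteration;*

*(ii) for $\epsilon_t=0$, it either returns $\bar u$ or converges to $\bar u$ Q-superlinearly in $L^2$;*

*(iii) for $\epsilon_t>0$, it terminates.*

## 5. Examples

**A splitting contact.** The weights (4) contain no fourth derivative, yet they reproduce the last term of (7). Suppose that a contact $\bar y=s^4$ of unit mass splits into $y=(s^2-\varepsilon)^2$, with mass $\frac12$ at each of $s=\pm\sqrt\varepsilon$. For $w=\frac12\beta(s^2-\varepsilon)$, we have $\dot w^2=\beta^2\varepsilon$ and $\ddot y=8\varepsilon$ at both points. Hence $q^0(w)=\beta^2/8=3\ddot w^2/\bar y^{(4)}$.

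**Proposition 1.** *There is a problem with $C^\infty$ data, one input and one constraint of order two that satisfies Assumptions 1 and 2, and whose feedback law is not semi-smooth.*

*Proof.* Let $\psi(s)=e^{-1/s^2}(2+\sin s^{-3})$ and $\psi(0)=0$. The critical points of $\psi$ accumulate at $0$ from both sides. Take $T=2$, $J=\ell=0$, $\ddot x=u$ and $y=x+\psi(t-1)\ge0$, with $x(0)=-\varepsilon$ and $\dot x(0)=0$.

At $\varepsilon=0$ we have $\bar u=0$ and $\bar\mu=0$. By (8), $x/\varepsilon$ converges in $H^2$ to the minimizer of $\int\ddot w^2$ subject to $w(0)=-1$, $\dot w(0)=0$ and $w(1)\ge0$. On $[0,1]$ this is $w=-1+\frac32t^2-\frac12t^3$. The optimal inputs are affine on $[0,\frac12]$, so the right derivative of $\kappa$ with respect to $\varepsilon$ is $\ddot w(0)=3$.

For small $\varepsilon>0$ the multiplier is nonzero, and its support tends to $\{1\}$. At a contact, $\psi'(t-1)=-\dot x(t)\ne0$, because $\dot w(1)=\frac32$. If the support were always a single point, this point would depend continuously on $\varepsilon$ and approach $1$ without meeting a critical point of $\psi(\cdot-1)$. That is impossible. Hence the support contains at least two points along some sequence $\varepsilon_k\downarrow0$.

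Apply Theorem 2 at $\varepsilon_k$. The linearized slacks are bounded in $H^2$, cubic on an initial interval that tends to $[0,1]$, and zero at two points that tend to $1$. Their limit on $[0,1]$ satisfies $w(1)=\dot w(1)=0$, so it is $-1+3t^2-2t^3$. The right derivatives of $\kappa$ at $\varepsilon_k$ therefore tend to $6\ne3$. ∎

## 6. Conclusions

For regular state constraints of any order, the curvature is concentrated at the isolated atoms of the multiplier. This gives second-order conditions and directional derivatives without finiteness of the junction set. For analytic data and under Assumption 2, the two Riccati weights in (4) provide a Newton derivative. Contact at the final time, dependent active constraints, simultaneous degenerate contacts and inexact projections are not treated here.

## 7. Appendix

### 7.1 Reduction to cones of nonnegative functions

Let $I_i$ and $I_i'$ be the closed $\eta$- and $2\eta$-neighborhoods of $\bar Z_i$. Both are finite unions of intervals. Choose $\eta$ so small that $I_i'\subset(0,T)$ and the rows $\{b_i(\bar x(t)):t\in I_i'\}$ are independent, uniformly in $t$.

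The map $(u,x_0)\mapsto x$ is smooth from $L^2\times\mathbb R^n$ to $H^1$, and $y_i^{(r_i-1)}$ is a smooth function of $x$. Hence

$$
Y(u,x_0)=(y_i|_{I_i})_i\in\mathbb Y=\prod_iH^{r_i}(I_i)
$$

is smooth. Near the nominal point, feasibility means $Y\ge0$. Let $\mathcal L=f-\langle\mu,Y\rangle$, and write $D=Y_u$ and $M=\nabla_{uu}^2\mathcal L$ at the nominal point. Then $\langle Mv,v\rangle=\Omega(v,0)$. The operator $M-I$ is compact because $v\mapsto\xi\in C^0$ is compact.

The operator $D$ is onto. Indeed, by the linearization of (3), a state feedback lets us assign each $w_i^{(r_i)}$ freely on $I_i'$. Moving forward in time, we use a short interval before each component of $I_i$ to steer $w_i,\dots,w_i^{(r_i-1)}$ to any prescribed values.

Consequently, nearby local minimizers are KKT points, and the multiplier of a nearby KKT point is the smooth function

$$
\mu=(Y_uY_u^*)^{-1}Y_u\nabla_uf\in\mathbb Y^*. \tag{10}
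$$

We use two facts throughout. Weak convergence in $H^r$ implies convergence in $C^{r-1}$. A sequence that converges in $(H^r)^*$ and is nonnegative on an open set converges there weakly in the sense of measures.

**Lemma 1.** *Let KKT points $(u_k,\theta_k)$ tend to $(\bar u,\bar\theta)$ in $L^2\times\Theta$. Let $\tau$ be a degenerate contact of $\bar y_i$.*

*(a) The inputs are continuous and converge uniformly. Thus every slack of order $r$ converges in $C^r$.*

*(b) If $r_i\ge3$, then $\bar y_i$ is $C^4$ near $\tau$. For analytic data and any $r_i\ge2$, $\bar y_i$ agrees on each side of $\tau$ with a function analytic at $\tau$.*

*(c) Suppose $\|u_k-\bar u\|_2+\|\theta_k-\bar\theta\|_\Theta=O(\varepsilon_k)$, and either $r_i\ge3$ or $\bar\mu_i\{\tau\}=0$. Then $y_{i,k}-\bar y_i=O(\varepsilon_k)$ in $C^{r_i}$ near $\tau$.*

*Proof.* (a) For each column $B_l$ of $B$, (2) gives

$$
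d(u_l+p_l)=\big(\nabla\ell^\top B_l-\lambda^\top[a+Bu,B_l]\big)dt-\sum_{i:\,r_i=1}b_{il}\,d\mu_i, \tag{11}
$$

where the Lie bracket is taken with $u$ frozen. At a contact of order one, the jump $[\dot y_i]=b_i[u]$ is nonnegative. Hence $|[u]|^2=-\sum\mu_i\{t\}\,b_i[u]\le0$, so $u$ is continuous. By independence, multipliers of order one have no atoms.

By (10) the multipliers converge, so $\lambda_k$ and $u_k$ are uniformly bounded. The distribution functions of the multipliers of order one converge uniformly, since their limits are continuous. Thus (11) makes $u_k$ equicontinuous, and $L^2$ convergence implies uniform convergence.

(b) By Assumption 1.4, near $\tau$ the multipliers consist of at most one atom of $\bar\mu_i$, located at $\tau$. On each side, $(\bar x,\bar\lambda)$ solves the unconstrained Hamiltonian equations, which are analytic if the data are. The jump of $\bar\lambda$ is parallel to $\nabla c_i$, and $\nabla c_i^\top[a+Bu,B_l]=0$ if $r_i\ge3$. In that case (11) shows that $\bar u$ is $C^1$, and (3) shows that $\bar y_i$ is $C^4$.

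(c) Let $\Psi$ be the transition matrix of $A$, and let $\nu_{l,k}=(\mu_{l,k}-\bar\mu_l)/\varepsilon_k$. These functionals are bounded by (10). Variation of constants in (2) gives, uniformly in $t$,

$$
\frac{u_k(t)-\bar u(t)}{\varepsilon_k}=O(1)+\sum_l\int\mathcal K_l(s,t)\,d\nu_{l,k}(s),
$$

where $\mathcal K_l(s,t)=-1_{s>t}\,B(\bar x(t))^\top\Psi(s,t)^\top\nabla c_l(\bar x(s))$. By the definition of order, $\mathcal K_l(\cdot,t)$ is bounded in $W^{r_l-1,\infty}(0,T)$ and in $W^{r_l,\infty}(t,T)$.

For $t$ near $\tau$, split the kernels with a fixed cutoff around $\tau$. The outer parts are bounded in $H^{r_l}$, so they contribute $O(1)$. Only $l=i$ contributes an inner part. If $\bar\mu_i\{\tau\}=0$, then $\nu_{i,k}$ is nonnegative near $\tau$ and has bounded mass there, so the inner part is bounded. Otherwise $r_i\ge3$, and the inner kernel is a cut-off affine function plus $O((s-\tau)^2)$. The first term is bounded in $H^{r_i}$. The second is controlled because $(s-\tau)^2\nu_{i,k}$ is nonnegative near $\tau$, with bounded mass. Now apply (3). ∎

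### 7.2 Curvature of one cone

Fix a constraint and drop its index. Write $H=H^r(I)$, $m_\tau=\bar\mu\{\tau\}$, and $s=t-\tau$ near a contact $\tau$. Let $Q_\tau(w)$ be the contribution of $\tau$ to (7), which is zero unless $\tau$ is an isolated atom. Define

$$
\Delta_\varepsilon(w)=\frac2\varepsilon\int w\,d\bar\mu\quad\text{if }\bar y+\varepsilon w\ge0,\qquad \Delta_\varepsilon(w)=\infty\quad\text{otherwise}.
$$

**Lemma 2.** *A function $w\in H$ is flat at each accumulation point of its zeros. If $w$ is flat on a closed set $F$, there are smooth functions $0\le\chi_\gamma\le1$ that vanish near $F$ and satisfy $\chi_\gamma w\to w$ in $H$.*

*Proof.* The first claim follows from Rolle's theorem. For the second, let $F_\gamma$ be the $\gamma$-neighborhood of $F$. Choose $\chi_\gamma=1$ outside $F_\gamma$, with $|\chi_\gamma^{(j)}|\le C\gamma^{-j}$. Poincaré's inequality gives $\|w^{(j)}\|_{L^2(F_\gamma)}\le C\gamma^{r-j}\|w^{(r)}\|_{L^2(F_\gamma)}$. The last norm tends to zero because $w^{(r)}=0$ a.e. on $F$. The product rule completes the proof. ∎

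**Lemma 3.** *Let $(y_k,\mu_k)$ belong to KKT points as in Lemma 1, with forms $q_k^\delta$. Let $w_k\rightharpoonup w$ in $H$, and let $\delta_k\ge0$ and $\varepsilon_k>0$ tend to zero.*

*(a) $\liminf q_k^{\delta_k}(w_k)\ge q^0(w)$.*

*(b) If $y_k+\varepsilon_kw_k\ge0$, then $\liminf\frac2{\varepsilon_k}\int w_k\,d\mu_k\ge q^0(w)$.*

*(c) If $\bar y+\varepsilon_kw_k\ge0$, then $\liminf 2m_\tau w_k(\tau)/\varepsilon_k\ge Q_\tau(w)$ at each isolated atom, and $\liminf\Delta_{\varepsilon_k}(w_k)\ge Q(w)$.*

*Proof.* The integrands in (a) and (b) are nonnegative on $\operatorname{supp}\mu_k$. A finite lower limit forces $\int|w|\,d\bar\mu=0$, which settles $r=1$.

For $r\ge2$, fix $\sigma\in\mathbb R$. Both integrands are at least

$$
-2\sigma\dot w(t)-\sigma^2\ddot{\bar y}(t)-o(1),
$$

uniformly on $\operatorname{supp}\mu_k$. In (a), this follows by completing the square. In (b), expand $y_k+\varepsilon_kw_k\ge0$ at $t+\varepsilon_k\sigma$, using $y_k(t)=\dot y_k(t)=0$. Integrating near an isolated atom and maximizing over $\sigma$ gives $m_\tau\dot w(\tau)^2/\ddot{\bar y}(\tau)$. Summing over arbitrary finite sets of isolated atoms proves (a) and (b).

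In (c), clearly $w\ge0$ on $\bar Z$, and the preceding argument applies with $(y_k,\mu_k)=(\bar y,\bar\mu)$. At a degenerate atom with $r\ge3$, also average the constraint over $s=\pm\sigma\sqrt{\varepsilon_k}$. This gives

$$
\liminf\frac{2w_k(\tau)}{\varepsilon_k}\ge\sup_\sigma\Big(-\ddot w(\tau)\sigma^2-\frac{\bar y^{(4)}(\tau)}{12}\sigma^4\Big)=\frac{3\min(\ddot w(\tau),0)^2}{\bar y^{(4)}(\tau)} .
$$

Sum as before. ∎

**Lemma 4.** *If $Q(w)<\infty$ and $\varepsilon_k\downarrow0$, there are $w_k\to w$ in $H$ with $\Delta_{\varepsilon_k}(w_k)\to Q(w)$.*

*Proof.* By Lemma 3(c), only the upper bound is needed. By a diagonal argument, we may first make arbitrarily small changes to $w$ that do not increase $Q$.

Apply Lemma 2 to the points of $\operatorname{supp}\bar\mu$ at which $w$ is flat. These include all accumulation points of the support. Since $Q_\tau(\chi w)=\chi(\tau)^2Q_\tau(w)$, we may assume that $w$ vanishes near every point of the support outside a finite set $E$ of isolated atoms. The set $E$ is empty if $r=1$, and it contains no degenerate atom if $r=2$.

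Next add a small positive multiple of a smooth $\varphi\ge0$ whose zero set is $\operatorname{supp}\bar\mu$ and which has $\ddot\varphi>0$ on $E$. Now $w>0$ on $\bar Z\setminus\operatorname{supp}\bar\mu$, and $w\ge0$ near $\operatorname{supp}\bar\mu\setminus E$. By compactness, $\bar y+\varepsilon w\ge0$ outside any given neighborhood of $E$, for small $\varepsilon$.

Fix $\gamma>0$. On a sufficiently small neighborhood of $\tau\in E$,

$$
\bar y+\varepsilon w\ge-\varepsilon^2\big(Q_\tau(w)/(2m_\tau)+\gamma\big).
$$

To check this, take a small $\gamma'>0$ and distinguish three cases.

- If $\ddot{\bar y}(\tau)>0$, minimize the lower bound $(\frac12\ddot{\bar y}(\tau)-\gamma')s^2-\varepsilon(|\dot w(\tau)|+\gamma')|s|$.
- If $\ddot{\bar y}(\tau)=0<\bar y^{(4)}(\tau)$, minimize the lower bound $(\frac1{24}\bar y^{(4)}(\tau)-\gamma')s^4+\varepsilon(\frac12\ddot w(\tau)-\gamma')s^2$.
- Otherwise $\dot w(\tau)=0$ and $\ddot w(\tau)>0$, so $w\ge0$ near $\tau$.

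Let $\chi_\tau\ge0$ equal one near $\tau$ and vanish on the rest of $\operatorname{supp}\bar\mu$. Then

$$
w_k=w+\varepsilon_k\sum_{\tau\in E}\big(Q_\tau(w)/(2m_\tau)+\gamma\big)\chi_\tau
$$

satisfies $\Delta_{\varepsilon_k}(w_k)\le Q(w)+2\gamma\bar\mu(I)$ for large $k$. Let $\gamma\to0$. ∎

Lemmas 3 and 4 extend to $\mathbb Y$ by summation over the constraints.

### 7.3 Proof of Theorem 1

Let $u_k=\bar u+\varepsilon_kv_k$ be feasible, with $v_k$ bounded, and write $Y(u_k,\bar x_0)=\bar y+\varepsilon_kw_k$. Then $w_k=Dv_k+o(1)$. Since $f=\mathcal L+\langle\bar\mu,Y\rangle$,

$$
f(u_k)-f(\bar u)=\tfrac12\varepsilon_k^2\big(\langle Mv_k,v_k\rangle+\Delta_{\varepsilon_k}(w_k)+o(1)\big). \tag{12}
$$

Given $v$ with $Q(Dv)<\infty$, take $w_k\to Dv$ from Lemma 4. Because $D$ is onto, the implicit function theorem realizes these $w_k$ with $v_k\to v$. Then (12) proves (i) and the necessity in (ii).

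If quadratic growth fails, choose $\|v_k\|_2=1$ with $f(u_k)\le f(\bar u)+o(\varepsilon_k^2)$ and $v_k\rightharpoonup v$. Lemma 3(c) and (12) give

$$
1+\langle(M-I)v,v\rangle+Q(Dv)\le0. \tag{13}
$$

Hence $v\ne0$. Since $\|v\|_2\le1$, also $\langle Mv,v\rangle+Q(Dv)\le0$. ∎

### 7.4 Proof of Theorem 2

Take two sequences of KKT points that tend to the nominal one. Let $v_k,h_k,w_k,\nu_k$ be the differences of their inputs, parameters, slacks and multipliers, divided by $\varepsilon_k$. Suppose that $v_k$ is bounded in $L^2$ and $h_k$ is bounded in $\mathbb R^n\times L^2$. Then $\nu_k$ is bounded by (10), and

$$
Mv_k+M_0h_k=D^*\nu_k+o(1),\qquad w_k=Dv_k+D_0h_k+o(1), \tag{14}
$$

where $M_0$ and $D_0$ are the derivatives of $\nabla_u\mathcal L$ and $Y$ with respect to $\theta$.

*Uniqueness and (i).* If either fails, we can arrange $\|v_k\|_2=1$, $v_k\rightharpoonup v$ and $h_k\to0$. By (14), $\langle Mv_k,v_k\rangle-\langle\nu_k,w_k\rangle\to0$. Denoting the two multipliers by $\mu_k$ and $\mu_k'$,

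$$
-\langle\nu_k,w_k\rangle=\varepsilon_k^{-1}\langle\mu_k,w_k\rangle+\varepsilon_k^{-1}\langle\mu_k',-w_k\rangle .
$$

By Lemma 3(b), each term has lower limit at least $\frac12q^0(Dv)$. We obtain (13) with $q^0$ in place of $Q$, which contradicts Assumption 2.

*Existence.* Since $Q\ge q^0$, Theorem 1 gives quadratic growth on a small closed ball around $\bar u$. For $\theta$ near $\bar\theta$, surjectivity provides a feasible point at distance $o(1)$ from $\bar u$. Weak convergence of inputs implies uniform convergence of states, so (1) has a minimizer on the ball. As $\theta\to\bar\theta$, any weak limit of these minimizers is feasible and costs at most $f(\bar u)$, so it equals $\bar u$. Their norms converge as well. They are therefore eventually interior to the ball, and hence are KKT points.

*(ii).* Compare $S(\bar\theta+\varepsilon_kh_k)$ with $\bar u$, where $h_k$ is bounded in $\Theta$ and $h_k\to h$ in $\mathbb R^n\times L^2$. Along a subsequence, $(v_k,w_k,\nu_k)\rightharpoonup(v,w,\nu)$. Complementarity gives, for every $\zeta_k\in\mathbb Y$,

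$$
\tfrac12\Delta_{\varepsilon_k}(\zeta_k)\ge\tfrac12\Delta_{\varepsilon_k}(w_k)-\langle\nu_k,\zeta_k-w_k\rangle. \tag{15}
$$

Taking $\zeta_k=0$ shows that $Q(w)<\infty$. Taking $\zeta_k\to w$ from Lemma 4 gives $\limsup\langle\nu_k,w_k-w\rangle\le0$. By (14) and the compactness of $M-I$, this pairing equals $\|v_k-v\|_2^2+o(1)$. Hence $v_k$ converges strongly, and by (14) so do $w_k$ and $\nu_k$.

Using Lemma 4 for an arbitrary $\zeta$ in (15), we conclude that

$$
Mv+M_0h=D^*\nu,\qquad w=Dv+D_0h,\qquad -\nu\in\partial(\tfrac12Q)(w). \tag{16}
$$

These are the optimality conditions of (8). Its objective is strictly convex on its domain, because of Assumption 2 and because $Q$ is the sum of $q^0$ and convex terms. Thus $v$ is its unique minimizer, and the whole sequence converges. ∎

### 7.5 The Riccati weights near a contact

We keep the sequence from the proof of Theorem 2(ii), so that $w_k\to w$ and $\nu_k\to\nu$ strongly and (16) holds. We again fix one constraint.

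**Lemma 5.** *Under the hypotheses of Theorem 3, the following hold along a subsequence.*

*(a) If $\zeta_k\rightharpoonup\zeta$ in $H$ and $0\le\delta_k=o(\varepsilon_k)$, then $\liminf q_k^{\delta_k}(\zeta_k)\ge-2\langle\nu,\zeta\rangle-Q(w)$.*

*(b) There are $\tilde w_k\to w$ in $H$ with $\limsup q_k^0(\tilde w_k)\le Q(w)$ and $\tilde w_k=0$ on $Z_k$. For $r\ge2$, their first two derivatives vanish at the points of $Z_k$ where $\ddot y_k=0$.*

*Proof.* **Step 1: a moment estimate.** For smooth $\chi$ and small $|\gamma|$, we have $Q((1+\gamma\chi)w)=\sum_\tau(1+\gamma\chi(\tau))^2Q_\tau(w)$. Hence (16) implies

$$
-\langle\nu,\chi w\rangle=\sum_\tau\chi(\tau)Q_\tau(w). \tag{17}
$$

Let $\tau$ be a degenerate contact with $r\ge3$ or $m_\tau=0$. Let $0\le\chi_\gamma\le1$ equal one near $\tau$ and be supported in $|s|\le\gamma$. We claim that

$$
\limsup_{\gamma\to0}\ \limsup_k\ \varepsilon_k^{-2}\int\chi_\gamma\,s^2\,\ddot y_k\,d\mu_k\le4Q_\tau(w). \tag{18}
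$$

By Lemma 1(b), on each side of $\tau$ the function $\bar y$ is either $|s|^{l_\pm}$ times a positive analytic function, or zero, in which case we set $l_\pm=\infty$. Hence $s^2\ddot{\bar y}\le C_\gamma\bar y$ for $|s|\le\gamma$, with $C_\gamma$ bounded. If $Q_\tau(w)>0$, then $l_\pm=4$ and we can take $C_\gamma\to12$. By complementarity,

$$
\varepsilon_k^{-2}\int\chi_\gamma\,\bar y\,d\mu_k=-\langle\nu_k,\chi_\gamma w_k\rangle-m_\tau w_k(\tau)/\varepsilon_k .
$$

By (17) and Lemma 3(c), the upper limit of this quantity is at most $\frac12Q_\tau(w)$. So the first term of $\ddot y_k=\ddot{\bar y}+\varepsilon_k\ddot w_k$ contributes at most $6Q_\tau(w)$ to (18).

The second term contributes $\int\chi_\gamma\ddot w_k\,d\pi_k$. Here $\pi_k=s^2\nu_k=s^2\mu_k/\varepsilon_k$ is nonnegative near $\tau$ and converges weakly to a measure $\pi$.

If $m_\tau=0$, then $\nu$ is itself a measure near $\tau$, so $\pi\{\tau\}=0$. Since $\ddot w_k$ is bounded by Lemma 1(c), the contribution vanishes in the limit.

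If $m_\tau>0$, then $r\ge3$ and the contribution tends to $\pi\{\tau\}\ddot w(\tau)$. Let $\zeta\in H$ satisfy $\zeta(\tau)=\dot\zeta(\tau)=0$, with $\zeta\nu=0$ on a punctured neighborhood of $\tau$. For $\chi$ supported near $\tau$,

$$
\langle\nu,\chi\zeta\rangle=\lim\int\chi\,\frac{\zeta}{s^2}\,d\pi_k=\tfrac12\chi(\tau)\,\pi\{\tau\}\,\ddot\zeta(\tau). \tag{19}
$$

By (17), this applies to $\zeta=w$ and gives $\pi\{\tau\}\ddot w(\tau)=-2Q_\tau(w)$. This proves (18).

**Step 2: proof of (a).** We may assume that $q_k^{\delta_k}(\zeta_k)\to\Lambda<\infty$. Lemma 3(a) gives $q^0(\zeta)<\infty$. Off $\operatorname{supp}\bar\mu$ we have $\nu_k=\mu_k/\varepsilon_k$, and

$$
\varepsilon_k^{-1}\int\zeta_k^2\,d\mu_k=O(\delta_k/\varepsilon_k)\to0 .
$$

Thus $\zeta\nu=0$ off $\operatorname{supp}\bar\mu$.

Take a cutoff $\chi$ from Lemma 2 for the flat points of $\zeta$ in $\operatorname{supp}\bar\mu$. Only finitely many isolated atoms contribute to $\langle\nu,\chi\zeta\rangle$, and none does if $r=1$. Choose disjoint neighborhoods of them. Let $\Lambda_\tau$ be the lower limit of the part of $q_k^{\delta_k}(\zeta_k)$ carried by the neighborhood of $\tau$. We show that $\tau$ contributes $\chi(\tau)e_\tau$, where

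$$
e_\tau^2\le Q_\tau(w)\Lambda_\tau. \tag{20}
$$

Suppose that $\ddot{\bar y}(\tau)>0$. Then $y_k$ is strictly convex near $\tau$, so $\mu_k$ has there a single atom $\tau_k$, whose mass tends to $m_\tau$. From $\dot y_k(\tau_k)=0$ we get $(\tau_k-\tau)/\varepsilon_k\to-\dot w(\tau)/\ddot{\bar y}(\tau)$. Hence

$$
e_\tau=-\frac{m_\tau\dot w(\tau)\dot\zeta(\tau)}{\ddot{\bar y}(\tau)},\qquad \Lambda_\tau\ge\frac{m_\tau\dot\zeta(\tau)^2}{\ddot{\bar y}(\tau)},
$$

and (20) follows.

Suppose instead that $\tau$ is degenerate. Then $\dot\zeta(\tau)=0$, and $r\ge3$ because $\zeta$ is not flat at $\tau$. By (19), $2e_\tau=\pi\{\tau\}\ddot\zeta(\tau)$. Moreover,

$$
\frac1{\varepsilon_k}\int\chi_\gamma\,s\,\dot\zeta_k\,d\mu_k=\dot\zeta_k(\tau)\langle\nu_k,\chi_\gamma s\rangle+\int\chi_\gamma\frac{\dot\zeta_k-\dot\zeta_k(\tau)}{s}\,d\pi_k .
$$

This tends to $2e_\tau$ as $k\to\infty$ and then $\gamma\to0$. By Cauchy–Schwarz, its square is at most

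$$
\int\frac{\chi_\gamma\dot\zeta_k^2}{\ddot y_k+\delta_k}\,d\mu_k\ \cdot\ \varepsilon_k^{-2}\int\chi_\gamma s^2(\ddot y_k+\delta_k)\,d\mu_k .
$$

In the second factor, the term with $\delta_k$ is $O(\delta_k/\varepsilon_k)$. So (18) gives (20).

Summing, $-2\langle\nu,\chi\zeta\rangle\le\sum(Q_\tau(w)+\Lambda_\tau)\le Q(w)+\Lambda$. Letting $\chi\zeta\to\zeta$ proves (a).

**Step 3: reduction of (b) to polynomials.** Pass to a subsequence along which $Z_k$ has a Hausdorff limit $Z_\infty$, possibly empty. Then $\operatorname{supp}\bar\mu\subset Z_\infty\subset\bar Z$. Since $w_k\le0$ on $Z_k$ and $w\ge0$ on $\bar Z$, we have $w=0$ on $Z_\infty$.

A point $\tau\in Z_\infty$ at which $w$ is not flat is isolated in $Z_\infty$. There $w=\beta s^j+o(s^j)$, with $\beta\ne0$ and $1\le j\le r-1$. Let $X_k$ be the part of $Z_k$ near $\tau$, and let $d=d_k=\max_{X_k}|s|\to0$. Step 4 constructs monic polynomials $\Pi_k(s)$ of degree $j$, with all roots in $[-d,d]$, that vanish on $X_k$, have at least a triple root at those points of $X_k$ where $\ddot y_k=0$, and satisfy

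$$
\limsup_k\ \beta^2\int_{X_k}\frac{\dot\Pi_k^2}{\ddot y_k}\,d\mu_k\le Q_\tau(w). \tag{21}
$$

This suffices. Apply Lemma 2 first at the flat points of $w$ in $Z_\infty$, and then to the Taylor remainders at the finitely many points that remain. We obtain $\hat w$, arbitrarily close to $w$, that equals $s^jR_\tau(s)$ near each remaining point and vanishes near the rest of $Z_\infty$. Here $R_\tau$ is a polynomial with $|R_\tau(0)|\le|\beta|$. With fixed narrow cutoffs $\chi_\tau$, the functions

$$
\hat w+\sum_\tau\chi_\tau(\Pi_k-s^j)R_\tau
$$

converge to $\hat w$ and have the other properties in (b). A diagonal argument finishes the reduction.

**Step 4: construction of $\Pi_k$.** There are two easy cases.

- Suppose that some $y_k^{(i)}$ with $i\le j$ has no zero on $[-d,d]$. Count each point of $X_k$ twice, or three times if $\ddot y_k=0$ there. By Rolle's theorem the total is at most $j$. Use these points as roots and put the remaining roots at $s=0$. The integral in (21) is then zero.
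- Suppose that $\ddot{\bar y}(\tau)>0$ and $j=1$. Then $X_k$ is a single point $s_k$, and $\Pi_k=s-s_k$ satisfies (21).

Outside these cases, $\tau$ is degenerate and $l_\pm>j$. It is not an atom with $r=2$, since $w$ would then be flat. Thus Lemma 1(c) and (18) apply.

We use the following comparison. Let $\Phi=(\gamma_0y_k+\gamma_1\dot y_k)/\varepsilon_k$, where $\gamma_0,\gamma_1$ are polynomials, and suppose that $\Phi^{(j)}$ has no zero on $[-d,d]$. Let $\mathcal X$ list the points of $X_k$, with those where $\ddot y_k=0$ listed three times. Then $\Phi$ vanishes on $\mathcal X$ with multiplicities. Indeed, for $r\ge3$, nonnegativity forces $y_k^{(3)}=0$ at the repeated points. For $r=2$ there are no repeated points, because $j=1$ and $\dot\Phi$ would vanish there. By Rolle's theorem, $e:=j-|\mathcal X|\ge0$.

Suppose also that every divided difference of $\Phi$ of order $j$ whose nodes lie in $[-d,d]$ and include $\mathcal X$ has modulus at least $\vartheta>0$. We claim that $\Pi_k$ can be chosen so that

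$$
|\dot\Pi_k|\le\frac{|\dot\Phi|}{\vartheta}=\frac{|\gamma_1|\,\ddot y_k}{\varepsilon_k\vartheta}\quad\text{on }X_k. \tag{22}
$$

Let $\omega=\prod_{x\in\mathcal X}(s-x)$. At the simple points of $\mathcal X$, put $\Xi(x)=\Phi[\mathcal X,x]=\dot\Phi(x)/\dot\omega(x)$. We need a monic polynomial of degree $e$ whose modulus at these points is at most $|\Xi|/\vartheta$.

If there are at most $e$ such points, take them as roots. Otherwise, the interpolant of $\Xi$ at any $e+1$ of them has a leading coefficient of modulus at least $\vartheta$. Dividing by that coefficient satisfies those $e+1$ conditions. The conditions are convex, and monic polynomials of degree $e$ form an affine space of dimension $e$. By Helly's theorem, all conditions can be met at once.

Projecting the complex roots onto $[-d,d]$ does not increase the modulus on that interval. Multiplying the result by $\omega$ proves (22).

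It remains to choose $\Phi$. Put $\phi=y_k^{(j)}/\varepsilon_k$ and $\phi_0=\bar y^{(j)}/\varepsilon_k$. By Lemma 1(b) and (c), uniformly on $[-d,d]$,

$$
\phi=\phi_0+j!\beta+o(1),\qquad s\dot\phi=s\dot\phi_0+o(1),\qquad s\dot\phi_0=(l_\pm-j+o(1))\phi_0 .
$$

On a side where $l_\pm=\infty$, we simply have $\phi_0=0$.

*Even $j$.* Here $\phi_0\ge0$. If $\beta>0$, the first easy case applies. If $\beta<0$, fix $\alpha\in(j,\min l_\pm)$ and take $\Phi=(\alpha y_k-s\dot y_k)/\varepsilon_k$. Then

$$
\Phi^{(j)}=(\alpha-j)\phi-s\dot\phi\le(\alpha-j)\,j!\,\beta+o(1),
$$

so we may take $\vartheta=(\alpha-j)|\beta|-o(1)$. By (22) and (18), the left side of (21) is at most $4Q_\tau(w)/(\alpha-j)^2$. This proves (21) if $Q_\tau(w)=0$. Otherwise $j=2$ and $l_\pm=4$, and we let $\alpha\uparrow4$ along a diagonal sequence.

*Odd $j$.* Here $Q_\tau(w)=0$. After reflecting $s$ if necessary, $j!\beta=-\beta_0<0$. The function $\phi_0$ is nondecreasing and vanishes at $s=0$. Outside the first easy case, $\phi$ has a zero $\sigma\in[-d,d]$. Then $\phi_0(\sigma)=\beta_0+o(1)$, so $\sigma>0$ and $l_+<\infty$. Take

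$$
\Phi=\frac{s^2\dot y_k-\big((j-1)s+(j+1)\sigma\big)y_k}{\varepsilon_k},\qquad\text{so that}\qquad \Phi^{(j)}=s^2\dot\phi+(j+1)(s-\sigma)\phi .
$$

Below, $c_1,c_2,c_3$ are positive constants independent of $k$.

On the interval where $\phi_0\ge\beta_0/2$, which contains $\sigma$, we have $s\dot\phi\ge\beta_0/5$. Hence $(s-\sigma)\phi\ge0$ there.

Where $\phi_0<\beta_0/2$, we have $\phi\le-\beta_0/3$, $s^2\dot\phi\ge-o(1)|s|$, and $\sigma-s\ge c_1|s|$. The last bound is clear for $s\le0$. For $s>0$ it follows from $\frac32\le\phi_0(\sigma)/\phi_0(s)\le(\sigma/s)^{l_+}$.

Therefore $\Phi^{(j)}>0$ and $\Phi^{(j)}\ge c_2|s|$ on $[-d,d]$. By the Hermite–Genocchi formula, a divided difference with nodes $x_0,\dots,x_j$ is at least $c_2\int|\sum_it_ix_i|\,dt$, where the integral is over the standard simplex. This integral is a norm of $(x_0,\dots,x_j)$, and one node has modulus $d$. We may thus take $\vartheta=c_3d$. Now (22) gives $|\dot\Pi_k|\le|s|\,\ddot y_k/(c_3\varepsilon_k)$ on $X_k$, and (18) proves (21). ∎

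### 7.6 Proof of Theorem 3

There is $\alpha_0>0$ such that, at $S(\theta)$ and for $(\theta,\delta)$ near $(\bar\theta,0)$,

$$
\Omega(v,0)+q^\delta(w)\ge\alpha_0\|v\|_2^2\qquad(\xi_0=0). \tag{23}
$$

Otherwise, Lemma 3(a) would give (13) with $q^0$ in place of $Q$, contradicting Assumption 2.

Let $\theta_k=\bar\theta+\varepsilon_kh_k$ with $\|h_k\|_\Theta=1$, and let $\delta_k=o(\varepsilon_k)$. Along a subsequence, $h_k\to h$ in $\mathbb R^n\times L^2$, and Section 7.4 gives $(S(\theta_k)-\bar u)/\varepsilon_k\to v$. Let $F_k$ be the objective of (5) for $(\theta_k,\delta_k,h_k)$, and let $\hat v_k$ be its minimizer. To prove (9), it suffices to show that $\hat v_k\to v$ along a further subsequence.

By surjectivity, there are $\tilde v_k\to v$ whose linearized slacks at $\theta_k$ are the functions $\tilde w_k$ of Lemma 5(b). Consider any $e_k\rightharpoonup e$ with $\|e_k\|_2=\gamma$, and replace $\tilde v_k$ by $\tilde v_k+e_k$.

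By (16), the smooth part of $F_k$ increases by at least $\langle\nu,De\rangle-C\gamma^2-o(1)$. By Lemma 5, the term $\frac12q_k^{\delta_k}$ increases by at least

$$
-\langle\nu,w+De\rangle-Q(w)-o(1)=-\langle\nu,De\rangle-o(1),
$$

where we used (17) with $\chi=1$. Adding the two bounds,

$$
F_k(\tilde v_k+e_k)-F_k(\tilde v_k)\ge-C\gamma^2-o(1). \tag{24}
$$

Suppose that $\|\hat v_k-\tilde v_k\|_2\ge\eta_0>0$. Take $\gamma\le\eta_0/2$, and let $e_k$ point from $\tilde v_k$ toward $\hat v_k$. By (23), the left side of (24) is at most $-\alpha_0\gamma\eta_0/4$. This is a contradiction for small $\gamma$, which proves (i).

For (ii), take $p=0$. Since $m=1$ or $n_c=1$, Assumption 1 holds at all nearby solutions. Assumption 2 holds there by (23). Theorem 2 therefore gives $S'(\theta_k;h_k)$ as the minimizer of (8) with the curvature $Q_k$ at $\theta_k$.

We have $Q_k\ge q_k^0$, and Lemma 5(b) gives $Q_k(\tilde w_k)=q_k^0(\tilde w_k)$. The preceding argument thus applies with $Q_k$ in place of $q_k^{\delta_k}$, and yields $S'(\theta_k;h_k)\to S'(\bar\theta;h)$.

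Finally, $\kappa=-B(x_0)^\top\lambda(0)$ and $\lambda(0)=\nabla_{x_0}\mathcal L$. By (10), $\kappa$ is a smooth function of $(S(x_0,0),x_0)$. The chain rule gives semi-smoothness. ∎

### 7.7 Proof of Theorem 4

The map $\mathcal T$ is a local diffeomorphism of $L^2$, whose inverse is obtained by integrating $\dot x=a+B(z-K(x))$. We have $\Gamma(z)=B^\top\lambda_0-K(x)$, where $\lambda_0$ is the costate of this transformed problem without constraints. The state and costate equations are affine in $z$, so $\Gamma$ is locally Lipschitz from $L^2$ to $H^1$.

The point $\bar z=\mathcal T(\bar u)$ satisfies $\bar z=\mathcal P(-\Gamma(\bar z))$, and $\mathcal P$ is nonexpansive. Hence $\|\hat u-\bar u\|_2\le C\|u-\bar u\|_2$. The optimality condition of the projection and the chain rule give

$$
p=\mathcal T'(\hat u)^*\big(\Gamma(z)-\Gamma(\hat z)\big).
$$

The operator $\mathcal T'(\hat u)^*-I$ integrates a linear differential equation backward in time, so it maps $L^2$ boundedly into $H^1$. Therefore

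$$
\|p\|_{H^1}\le C\|u-\bar u\|_2 .
$$

By the uniqueness in Theorem 2, $\hat u=S(\bar x_0,p)$, and Theorem 2(i) gives the error bound. If $p=0$, then $\hat u=\bar u$. Otherwise $\delta=\|p\|_2^2=o(\|p\|_{H^1})$, and (9) shows that the next iterate satisfies

$$
\|u^+-\bar u\|_2=o(\|p\|_{H^1})=o(\|u-\bar u\|_2).
$$

A small ball around $\bar u$ is thus invariant, the convergence is Q-superlinear, and $p\to0$. ∎
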